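# The Price of Private Quality of Sensing in Budget Feasible Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Budget feasible mechanisms for mobile crowdsensing treat a user's cost as private, but assume that its quality of sensing is known or can be learned from earlier auctions. We determine what the platform loses when the quality is private too, in a single auction with no ground truth, no fines, and a budget that can never be exceeded. We assume risk-neutral users, public task sets, and independent Gaussian noise with variances in a known interval whose endpoints have ratio $\kappa$. Truthfulness and individual rationality hold in expectation, given that the other users are truthful. For a fixed number of tasks and a large crowd, we find the exact optimal approximation ratio, measured in precision against a fully informed platform. If every user senses at least two tasks, it is $\frac{e}{e-1}$ for every $\kappa$, the same as with public qualities. If users may sense a single task, it is an explicit function of $\kappa$ that equals $\sqrt\kappa$ for $\kappa\ge4$. If payments ignore the sensed data, it equals $\kappa$ for $\kappa\ge2$. One polynomial-time mechanism attains all three ratios.

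**Index Terms**—Mobile crowdsensing, budget feasible mechanism, private quality, limited liability, approximation ratio.

## I. INTRODUCTION

A mobile crowdsensing platform estimates physical quantities by averaging the readings of smartphone users. Readings are costly and vary in accuracy. A platform with a fixed budget should therefore recruit the users who supply the most precision per unit of payment.

Song, Shah-Mansouri, and Wong [1] formulated this problem as a budget feasible auction. The quality indicator of a user is the variance of its readings, and the value of a task depends on the sum of the winners' inverse variances. Their mechanism, ABSee, asks only for costs. It takes the variances from a record of how far each user's past readings fell from the platform's estimates.

A newcomer has no record, but it knows its own device. This suggests asking users for their variances as well as their costs. *How much precision can the budget buy when both are private?*

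Three obstacles arise. First, the platform cannot fine a user, so an inaccurate user can claim to be accurate and hope for a lucky reading. Second, claims can be checked only against other users, who must themselves be recruited and checked. Third, data-dependent payments are random, while the budget must hold in every outcome.

We answer the question for Gaussian noise with variances in a known interval of ratio $\kappa$, public task sets, and risk-neutral users. Our contributions are as follows.

- *Mechanism:* We propose PURSE, which scores each winner against the earlier winners and pays it a share of the remaining budget. It is budget feasible in every outcome. When the others are truthful, a user maximizes its expected utility by being truthful, and that utility is non-negative.
- *Approximation ratio:* With $N$ users and $M$ tasks, PURSE competes with every affordable set of users, up to an additive precision loss of order $M\log N$ for fixed $\kappa$ and accuracy. A benchmark user with at least two tasks is counted at nearly $1-1/e$ of its precision, even if other users have only one task.
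- *Optimality:* We prove matching lower bounds for fixed $M$ and large $N$. The optimal ratio is $1/A(\kappa^{d/2-1})$, where $A$ is an explicit function and $d\in\{0,1,2\}$ is the number of readings checked per user. Checking more than two brings no further gain.

Section II reviews earlier work, and Section III gives the model. Section IV presents PURSE, and Section V analyzes it and proves the lower bounds. Section VI evaluates the bounds, and Section VII concludes.

## II. RELATED WORK

Singer [2] introduced budget feasible mechanisms, and Chen *et al.* [3] improved the ratio for monotone submodular valuations to 7.91. Han and Lu [4] recently obtained 3.796 in linear time. For additive valuations in large markets, Anari *et al.* [5] proved that the optimal ratio is $\frac{e}{e-1}$. In these works, the platform knows what each user contributes. Table I compares the settings.

**TABLE I. Budget feasible mechanisms.** The last two rows use the ratio of Definition 1 and individual rationality in expectation.

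| Mechanism | Quality | Ratio | Setting |
|---|---|---|---|
| ABSee [1] | From history | Tends to $\frac{2e}{e-1}$ | Submodular, large crowd |
| [4] | Public | 3.796 | Monotone submodular |
| [5] | Public | $\frac{e}{e-1}$, optimal | Additive, large market |
| PURSE | Private | $\frac{e}{e-1}$, optimal | At least two tasks per user |
| PURSE | Private | $\sqrt\kappa$ for $\kappa\ge4$, optimal | Arbitrary task sets |

Scoring a report against other reports is the idea of peer prediction [6]. The closest works on private accuracy are those of Papakonstantinou *et al.* [7], who combine an auction with scoring rules for Gaussian estimates, and Gong and Shroff [8], who elicit private qualities in crowdsensing. Cai *et al.* [9] induce optimal effort from workers whose accuracy functions are known. Chen *et al.* [10] obtain budget balance in a data market, but allow negative payments. Hu *et al.* [11] study auctions that buy a sample of unknown quality from one winning seller. To our knowledge, no earlier work gives a worst-case approximation ratio with private costs and variances, non-negative payments, and a hard budget.

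We use several known ideas. Our score is the pseudospherical rule [12] applied to Gaussian forecasts. The independence in Lemma 3 is that of Gaussian innovations [13]. We learn prices from a sample, as in [14], using the Frank–Wolfe method [15]. The case $\lambda=1$ of Lemma 4 and the case $d=2$ of Theorem 6 are due to [5]. Bounding rents by likelihood ratios is standard in contract theory with limited liability; see [16] for its connection with scoring rules.

## III. SYSTEM MODEL

### A. Auction Framework

There are users $\mathcal N=\{1,\dots,N\}$, tasks $1,\dots,M$, and a budget $G>0$. User $n$ has a public nonempty task set $\Gamma_n$, a private cost $c_n\ge0$, and a private variance $q_n$. The variances lie in a known interval $[q_0,\kappa q_0]$. We rescale the readings so that $q_n\in[1,\kappa]$.

Each user submits a bid $b_n\ge0$ and a claimed variance $\hat q_n\in[1,\kappa]$. The platform then selects a set $\mathcal S$ of winners, possibly at random. Each winner incurs its cost, senses its tasks, and submits data. Finally, the platform makes payments $p_n$, which may depend on all bids and data. The utility of user $n$ is $p_n-c_n\mathbb 1\{n\in\mathcal S\}$.

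### B. Quality of Sensing

Task $k$ has an unknown value $\delta_k\in\mathbb R$. For each $k\in\Gamma_n$, winner $n$ observes an independent reading $X_{n,k}\sim\mathrm{Normal}(\delta_k,q_n)$ and submits a number $Y_{n,k}$. The *precision* of task $k$ is
$$P_k(\mathcal S)=\sum_{n\in\mathcal S:\,k\in\Gamma_n}\frac1{q_n}.$$
Its reciprocal is the mean squared error of the maximum likelihood estimate. In our units, the valuation of [1] is $V(\mathcal S)=F(P(\mathcal S))$, where
$$F(z)=\sum_{k=1}^M\mu_k\ln\Big(1+\frac{z_k}{q_0}\Big),\qquad \mu_k>0.$$

### C. Problem Formulation

A user is *truthful* if $b_n=c_n$, $\hat q_n=q_n$, and $Y_n=X_n$. We seek the following properties, for all types and all $\delta$.

- **Computational efficiency:** The mechanism uses polynomially many elementary real operations and random draws.
- **Truthfulness:** If the others are truthful, no user can raise its expected utility by any combination of misreporting its cost, misreporting its variance, and adding an offset to its readings. The offset may be random, but is independent of all noise. Remark 1 treats other manipulations.
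- **Individual rationality:** If all users are truthful, each has non-negative expected utility.
- **Budget feasibility:** In every outcome, $p_n\ge0$ for all $n$ and $\sum_np_n\le G$.

A set $\mathcal O$ is *affordable* if $c(\mathcal O)=\sum_{n\in\mathcal O}c_n\le G$. In a large crowd, the logarithm in $V$ hides constant factors in the estimation errors. We therefore measure the ratio inside $F$. Let $\mathbf 1$ denote the all-ones vector.

**Definition 1.** *Fix $M$, the weights, $q_0$, and $\kappa$. A mechanism has* large-crowd ratio $\rho$ *on a class of instances if there is a sequence $\gamma_N\to0$ with the following property. On every instance with $N$ truthful users, with probability at least $1-\gamma_N$,*
$$F\big(P(\mathcal S)+\gamma_NN\mathbf 1\big)\ge F\big((1-\gamma_N)P(\mathcal O)/\rho\big)\quad\text{for all affordable }\mathcal O.$$

For example, suppose that all users sense the same tasks and a constant fraction of them is affordable. Then the mean squared error is at most $\rho+o(1)$ times the best affordable one.

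To describe the optimal ratios, define for $\alpha\in[0,1-1/e]$
$$t(\alpha)=1-(1-\alpha)e^\alpha,\qquad \Lambda(\alpha)=\max\Big\{\alpha,\ \frac{t(\alpha)}{1-e^{\alpha-1}}\Big\}.\tag{1}$$

**Lemma 1.** *$\Lambda$ is an increasing bijection onto $[0,1]$. Its inverse $A$ satisfies $A(1)=1-1/e$, $A(\lambda)=\lambda$ for $\lambda\le\frac12$, and $A(\vartheta\lambda)\ge\vartheta A(\lambda)$ for $\vartheta\in[0,1]$.*

*Proof.* See Appendix A. ∎

## IV. BUDGET FEASIBLE MECHANISM WITH PRIVATE QUALITY

PURSE checks $d_n=\min\{2,|\Gamma_n|\}$ readings of user $n$. The analysis also covers any smaller choice of $d_n$, including $d_n=0$. Fix $\varepsilon\in(0,\frac1{20}]$ and set
$$\lambda_n=\kappa^{d_n/2-1},\qquad \lambda_*=\min_n\lambda_n,\qquad \eta=\frac{\varepsilon}{1+\ln\kappa},$$
$$m=\Big\lceil\frac N\varepsilon\Big\rceil,\qquad \ell=\ln\big(\kappa(m+1)\big),\qquad \Delta=\Big\lceil\frac{15M\ell}{\lambda_*\varepsilon^3}\Big\rceil.\tag{2}$$

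**Scores.** The checked data of winner $n$ are compared with a reference $R_n$ whose coordinates have variance $v_n$. Let $D_n\in\mathbb R^{d_n}$ be the difference $Y_n-R_n$ on the checked tasks. Define
$$\phi_n(q,v)=\Big(\frac{1+v}{q+v}\Big)^{\frac{d_n}{2(1+\eta)}},\qquad f_n=\phi_n(\hat q_n,v_n)\Big(1+\frac1\eta\Big)^{\frac{d_n}2}\exp\Big(-\frac{\|D_n\|^2}{2\eta(\hat q_n+v_n)}\Big).\tag{3}$$
If no reference exists yet, we put $v_n=\infty$ and $\phi_n=f_n=1$. A truthful winner will have expected score $\phi_n(q_n,v_n)$. For small $v_n$, this is close to $1/q_n$ when $d_n=2$, and to $1/\sqrt{q_n}$ when $d_n=1$. Write $s_n=\phi_n(q_n,\varepsilon)\le1$.

**Rates.** For $\lambda\in(0,1]$, let $\alpha=A(\lambda)$ and $t=t(\alpha)$, so that $0<t\le\alpha$. Let $\mathcal T_\lambda$ be the distribution with density
$$\frac1{\lambda-z}\ \text{ on }(0,t),\qquad \frac1{1-z}\ \text{ on }(t,\alpha),\tag{4}$$
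and its remaining mass at $0$. It is well defined: the second piece has mass $\alpha$, and the first has mass at most $1-\alpha$ because $t\le\lambda(1-e^{\alpha-1})$.

Given task prices $\pi\in\mathbb R_+^M$, put $w_n=\sum_{k\in\Gamma_n}\pi_k$. User $n$ is offered the rate $r_n=T_nw_n$ per unit of score, where $T_n\sim\mathcal T_{\lambda_ne^{-2\varepsilon}}$. Define
$$x_n(\pi)=\Pr[r_ns_n\ge c_n],\qquad e_n(\pi)=\mathbb E\big[r_ns_n\mathbb 1\{r_ns_n\ge c_n\}\big],$$
$$\bar P_k(\pi)=\sum_{n:\,k\in\Gamma_n}\frac{x_n(\pi)}{q_n},\qquad \bar C(\pi)=\sum_ne_n(\pi).$$
The platform estimates the last two quantities from a sample $\mathcal K$ of users, who never win. The estimates $\hat P$ and $\hat C$ are $1/\varepsilon$ times the same sums over $\mathcal K$, computed from the reported types. All four quantities extend linearly to distributions over prices. Finally, let
$$Z(\cdot)=(1-3\varepsilon)\hat P(\cdot)+\Delta\mathbf 1\in[\Delta,\Delta+m]^M,\qquad \omega_i=(1+\varepsilon)^{-i}G/\Delta.$$

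**Budget.** Winner selection maintains a *ledger* $\bar B$, the budget expected to remain. Payments come out of the budget $B$ that actually remains and are scaled by $B/\bar B$.

---

**Algorithm 1: PURSE**

*Pricing*

1. Put each user in $\mathcal K$ independently with probability $\varepsilon$. Set $z\leftarrow\Delta\mathbf 1$.
2. For $j=1,\dots,m^3$:
   - Let $g_k$ be proportional to $\mu_k/(q_0+\lceil z_k\rceil)$, with $\sum_kg_k=1$.
   - Find the least $i\ge0$ with $\hat C(\omega_ig)\le(1-5\varepsilon)G$.
   - If $i=0$, let $\mathcal E$ be the point mass at $\omega_0g$. Otherwise, let $\mathcal E$ be the mixture of $\omega_{i-1}g$ and $\omega_ig$ with $\hat C(\mathcal E)=(1-5\varepsilon)G$.
   - Set $\mathcal D\leftarrow\frac{j-1}{j+1}\mathcal D+\frac2{j+1}\mathcal E$ and $z\leftarrow Z(\mathcal D)$.
3. Independently for each $n\notin\mathcal K$, draw $\pi\sim\mathcal D$ and $T_n$, and set $r_n=T_nw_n$.

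*Winner selection*

4. Set $\bar B\leftarrow G$ and $Q_k\leftarrow0$ for all $k$.
5. For each $n\notin\mathcal K$ in increasing order:
   - Choose for checking the $d_n$ tasks of $\Gamma_n$ with the largest $Q_k$, breaking ties by index. Let $v_n$ be the maximum of $\varepsilon$ and their values $1/Q_k$.
   - User $n$ wins if $(1+1/\eta)r_n\le\bar B$ and $b_n\le r_n\phi_n(\hat q_n,v_n)$.
   - If it wins, record $\bar B_n\leftarrow\bar B$ and $Q_{n,k}\leftarrow Q_k$. Then subtract the *charge* $r_n\phi_n(\hat q_n,v_n)$ from $\bar B$, and add $1/\hat q_n$ to $Q_k$ for each $k\in\Gamma_n$.

*Payment determination*

6. Collect the data. For each winner $n$ in increasing order:
   - If $v_n<\infty$, then for each checked task $k$ set
   $$R_{n,k}=\frac1{Q_{n,k}}\sum_{j\in\mathcal S:\ j<n,\ k\in\Gamma_j}\frac{Y_{j,k}}{\hat q_j}+W_{n,k},$$
   where $W_{n,k}\sim\mathrm{Normal}(0,v_n-1/Q_{n,k})$ is fresh noise.
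   - Let $B_n$ be $G$ minus the earlier payments, and pay $p_n=r_nf_nB_n/\bar B_n$.
7. Pay all other users zero.

---

**Walk-through example.** We illustrate Steps 4–6 with $G=8$, all rates equal to 2, and $\eta=1$ for easy arithmetic. Four users sense the same two tasks. Their types $(c_n,q_n)$ are $(1,2)$, $(1.8,4)$, $(1,1)$, and $(1,1)$.

1. User 1 has no reference. It wins and receives 2, and the ledger falls to 6.
2. User 2 has $v_2=2$. Its offer is $2\sqrt{3/6}<1.8$, so it loses. By claiming variance 1 it would win, but its expected payment would be only $4/3$.
3. User 3 wins and receives $p_3=4e^{-\|D_3\|^2/6}$, whose mean is 2. The ledger falls to 4.
4. User 4 has $v_4=2/3$. It wins and receives $(6-p_3)e^{-0.3\|D_4\|^2}$, whose mean is also 2.

The total never exceeds 8. Without the factor $B_n/\bar B_n$, it could approach 10.

## V. MECHANISM ANALYSIS

### A. Properties of PURSE

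**Theorem 1.** *PURSE is computationally efficient.*

*Proof.* By (4), $x_n$ and $e_n$ have closed forms in terms of at most three fixed values of $A$. Since $\hat C(\omega g)\le m\omega$, the index in Step 2 satisfies $i\le\lceil\log_{1+\varepsilon}m\rceil<m^2$. Each of the $m^3$ iterations thus takes $O(NM+Nm^2)$ operations. The remaining steps take polynomially many as well. ∎

Truthfulness rests on two lemmas.

**Lemma 2.** *Let $d_n\ge1$, $v_n<\infty$, and $q>0$. If $D_n\sim\mathrm{Normal}(h,(q+v_n)I)$, then $\mathbb Ef_n\le\phi_n(q,v_n)$, with equality exactly when $\hat q_n=q$ and $h=0$.*

*Proof.* Put $y=q+v_n$ and $\hat y=\hat q_n+v_n$. A Gaussian integral gives
$$\mathbb E\,e^{-\|D_n\|^2/(2\eta\hat y)}=\Big(\frac{\eta\hat y}{y+\eta\hat y}\Big)^{d_n/2}e^{-\|h\|^2/(2(y+\eta\hat y))}.$$
Hence
$$\frac{\mathbb Ef_n}{\phi_n(q,v_n)}=\left(\frac{y^{1/(1+\eta)}\,\hat y^{\eta/(1+\eta)}}{(y+\eta\hat y)/(1+\eta)}\right)^{d_n/2}e^{-\|h\|^2/(2(y+\eta\hat y))}.$$
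The weighted inequality of arithmetic and geometric means completes the proof. ∎

**Lemma 3.** *Fix all reported types and the random choices in Steps 1–3. If the winners before winner $n$ are truthful, then $B_n$ is independent of $(X_n,R_n)$, and $\mathbb EB_n=\bar B_n$.*

*Proof.* The variable $B_n$ is a function of the earlier differences $D_j$. Apart from the fresh noise $W_{j,k}$, the coordinate $D_{j,k}$ is a linear combination of readings of task $k$ by winners before $n$, with coefficients summing to zero. If $k$ is checked for $n$, each such reading $X_{i,k}$ has the same covariance with $R_{n,k}$, namely $q_i/(q_iQ_{n,k})=1/Q_{n,k}$. Thus $\mathrm{Cov}(D_{j,k},R_{n,k})=0$.

Different tasks are independent, and $X_n$ is independent of all earlier variables. Since all these variables are jointly Gaussian, the earlier differences are jointly independent of $(X_n,R_n)$.

The second claim follows by induction over the winners. A truthful winner $j$ with a reference has $D_j\sim\mathrm{Normal}(0,(q_j+v_j)I)$. By independence and Lemma 2,
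$$\mathbb Ep_j=r_j\phi_j(q_j,v_j)\,\mathbb EB_j/\bar B_j=r_j\phi_j(q_j,v_j),$$
which is its charge. The same holds when $v_j=\infty$ or $d_j=0$, since then $f_j=\phi_j=1$. ∎

**Theorem 2.** *PURSE is truthful, for every outcome of the random choices in Steps 1–3.*

*Proof.* A user in $\mathcal K$ has utility zero whatever it does. For $n\notin\mathcal K$, the rate $r_n$, the variance $v_n$, and the ledger at its turn do not depend on its own report. If the ledger test fails, its utility is again zero.

Otherwise, Lemma 3 shows that its expected payment on winning is $r_n\mathbb Ef_n$. Conditioning on its offset and applying Lemma 2 bounds this by $r_n\phi_n(q_n,v_n)$. No deviation therefore yields more than
$$\max\{0,\ r_n\phi_n(q_n,v_n)-c_n\},\tag{5}$$
and truthful behavior yields exactly (5). ∎

By Lemma 2, a winner with a positive rate and a checked reading strictly lowers its expected payment by misreporting its variance.

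*Remark 1.* Manipulations that depend on the readings do not help a user who knows nothing about $\delta$. Suppose that $\delta\sim\mathrm{Normal}(0,\chi I)$ and that $Y_n$ is any function of $X_n$. Given $X_n$, the difference $D_n$ is Gaussian with covariance $(q'+v_n)I$, where $q'=q_n\chi/(q_n+\chi)$. It is still independent of $B_n$. The expected payment is thus at most $r_n\phi_n(q',v_n)$, which tends to the truthful one as $\chi\to\infty$.

**Theorem 3.** *PURSE is individually rational.*

*Proof.* The expected utility of a truthful user is zero or (5). ∎

**Theorem 4.** *PURSE is budget feasible, however the users behave.*

*Proof.* Each charge is at most $r_n\le\bar B_n/(1+1/\eta)$, so the ledger stays positive. Since $0\le f_n\le1+1/\eta$, the ledger test gives $0\le r_nf_n\le\bar B_n$. By induction, $0\le p_n\le B_n$ for every winner. ∎

### B. Approximation Ratio Analysis

For $q\in[1,\kappa]$, put $\psi=(1+v)/(q+v)\in[1/\kappa,1]$. The exponent in $\phi_n$ is at most 1 and at least $d_n/2-\eta$. Moreover, $\psi^{-\eta}\le e^\varepsilon$ and $\psi^{d_n/2-1}\le1/\lambda_n$. Hence
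$$\psi\le\phi_n(q,v)\le e^\varepsilon\psi/\lambda_n.\tag{6}$$
For $v=\varepsilon$ we have $1/q\le\psi\le e^\varepsilon/q$. The precision per unit of score therefore satisfies
$$\frac1{q_ns_n}\in[\lambda_ne^{-2\varepsilon},\,1].\tag{7}$$
The distribution (4) is designed to work throughout such an interval.

**Lemma 4.** *Let $T\sim\mathcal T_\lambda$ and $\alpha=A(\lambda)$. For all $\nu\in[\lambda,1]$ and $z\ge0$,*
$$\mathbb E\big[(\nu-T)\mathbb 1\{T\ge z\}\big]\ge\max\{0,\ \alpha\nu-z\}.$$

*Proof.* Since $T\le\alpha\le\lambda\le\nu$, the left side is non-negative. This settles $z\ge\alpha$. For $z\in[t,\alpha]$, we have $\Pr[T\ge z]\le\alpha$, and the left side equals
$$(\alpha-z)-(1-\nu)\Pr[T\ge z]\ge\alpha\nu-z.$$
For $z<t$, it exceeds its value at $t$ by at least $\int_z^t\frac{\nu-y}{\lambda-y}\,dy\ge t-z$. ∎

Let $\mathcal O$ be affordable, put $\alpha_n=A(\lambda_ne^{-2\varepsilon})$, and define
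$$y_k=\sum_{n\in\mathcal O:\,k\in\Gamma_n}\alpha_n/q_n.$$
By (7), Lemma 4 applies with $\nu=1/(q_ns_n)$ and $z=c_n/(w_ns_n)$. Multiplying by $w_ns_n$ gives
$$w_nx_n(\pi)/q_n-e_n(\pi)\ge\max\{0,\ \alpha_nw_n/q_n-c_n\},$$
which is also true when $w_n=0$. Summing over the users, we obtain
$$\pi\cdot\bar P(\pi)-\bar C(\pi)\ge\vartheta(\pi\cdot y-G)\qquad\text{for all }\vartheta\in[0,1].\tag{8}$$

Early winners have poor references and may be overpaid. The next lemma shows that this costs little.

**Lemma 5.** *With truthful users, the charges of the winners with $v_n>\varepsilon$ sum to at most $\varepsilon G-(1+1/\eta)G/\Delta$.*

*Proof.* See Appendix B. ∎

Let $\mathcal S_0=\{n\notin\mathcal K: r_ns_n\ge c_n\}$ and $C_0=\sum_{n\in\mathcal S_0}r_ns_n$.

**Lemma 6.** *With truthful users, the following hold with probability at least $1-\varepsilon$. For every mixture of price vectors that can occur in Step 2, and every $k$,*
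$$|\hat P_k-\bar P_k|\le\varepsilon(\bar P_k+\Delta),\qquad|\hat C-\bar C|\le\varepsilon(\bar C+G).\tag{9}$$
*For the final distribution $\mathcal D$ and every $k$,*
$$P_k(\mathcal S_0)\ge(1-\varepsilon)\big(\bar P_k(\mathcal D)-\varepsilon\hat P_k(\mathcal D)\big)-\varepsilon\Delta,\qquad C_0\le(1+\varepsilon)\bar C(\mathcal D)+\varepsilon G.\tag{10}$$

*Proof.* See Appendix C. ∎

**Lemma 7.** *If (9) holds, then $F(Z(\mathcal D)+\mathbf 1)\ge F((1-13\varepsilon)y)$ for every affordable $\mathcal O$.*

*Proof.* See Appendix D. ∎

**Theorem 5.** *For every instance with truthful users, with probability at least $1-\varepsilon$, every affordable $\mathcal O$ satisfies*
$$F\big(P(\mathcal S)+2\Delta\mathbf 1\big)\ge F\big((1-15\varepsilon)P^A(\mathcal O)\big),\qquad P^A_k(\mathcal O)=\sum_{n\in\mathcal O:\,k\in\Gamma_n}\frac{A(\lambda_n)}{q_n}.\tag{11}$$

*Proof.* Assume (9) and (10). By construction, $\hat C(\mathcal D)\le(1-5\varepsilon)G$. Hence $\bar C(\mathcal D)\le\frac{1-4\varepsilon}{1-\varepsilon}G$, and
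$$C_0\le\frac{(1+\varepsilon)(1-4\varepsilon)}{1-\varepsilon}G+\varepsilon G\le(1-\varepsilon)G.$$
A winner with $v_n=\varepsilon$ belongs to $\mathcal S_0$ and has charge $r_ns_n$. By Lemma 5, the ledger therefore never falls below $(1+1/\eta)G/\Delta$. Since $r_n\le G/\Delta$, the ledger test always succeeds. As $\phi_n(q,v)$ is non-decreasing in $v$, every user in $\mathcal S_0$ wins.

By (9), $\bar P_k\ge(1-\varepsilon)\hat P_k-\varepsilon\Delta$. Substituting in (10) gives
$$P_k(\mathcal S)\ge P_k(\mathcal S_0)\ge(1-3\varepsilon)\hat P_k(\mathcal D)-2\varepsilon\Delta.$$
Thus $P(\mathcal S)+2\Delta\mathbf 1\ge Z(\mathcal D)+\mathbf 1$. Now apply Lemma 7, and note that $y\ge(1-2\varepsilon)P^A(\mathcal O)$ by Lemma 1. ∎

The function $F$ is concave and subadditive, with $F(0)=0$. So (11) also bounds the valuation itself:
$$V(\mathcal S)\ge(1-15\varepsilon)A(\lambda_*)\,V(\mathcal O)-F(2\Delta\mathbf 1).$$

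### C. Lower Bound

Write $a(\mathcal S)=\sum_{n\in\mathcal S}1/q_n$. Call a task *shared* if at least two users can sense it.

**Theorem 6.** *Let $\lambda=\kappa^{d/2-1}$, and consider one of the following settings.*

- *$d=2$: the task sets are arbitrary.*
- *$d=1$: every user has at most one shared task.*
- *$d=0$: no task is shared, or payments do not depend on the data.*

*For every $\zeta_0>0$ there is $\beta>0$ such that, for all large $N$, some budget $G$ has the following property. For every truthful, individually rational, budget feasible mechanism, there are a type profile and an affordable set $\mathcal O$ with*
$$a(\mathcal O)\ge\beta N,\qquad\mathbb E\,a(\mathcal S)\le(A(\lambda)+\zeta_0)\,a(\mathcal O).$$

*Proof.* Put $\alpha=A(\lambda)$ and $t=t(\alpha)$, and fix $\zeta\in(0,\frac12)$. Let $q_L=\kappa$ if $d<2$ and $q_L=1$ if $d=2$. With $\sigma=q_L^{-d/2}$, we have $1/q_L=\lambda\sigma$. Type $H(z)$ has cost $z$ and variance 1. Type $L(z)$ has cost $\sigma z$ and variance $q_L$.

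We will choose finite measures $\Phi_H$ and $\Phi_L$ on $[0,1]$. Types are drawn independently, with law $\Phi_H/K$ on the $H$ types and $\Phi_L/(\sigma K)$ on the $L$ types, where $K$ normalizes. We will also specify a set $\mathcal O$ and take $G=(1+\zeta)\mathbb E\,c(\mathcal O)$. Set $\delta_k=0$ on shared tasks, and draw the other $\delta_k$ independently from $\mathrm{Normal}(0,\chi)$.

Fix a user and average over everything except its type. Let $x_H(z)$ and $x_L(z)$ be its winning probabilities, and let $U_H(z)$ and $\sigma U_L(z)$ be its expected utilities. Its expected payments are $U_H+zx_H$ and $\sigma(U_L+zx_L)$. Its expected contributions to $a(\mathcal S)$ are $x_H$ and $\sigma\lambda x_L$. Individual rationality and the envelope identity for truthful cost reports [17] give, for both kinds of type,
$$U(z)=U(z')+\int_z^{z'}x(y)\,dy,\qquad U(z')\ge0\qquad(z\le z').\tag{12}$$

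Suppose that type $L(z)$ reports $H(z)$ and submits its readings unchanged. For $u\ge u'$, the density of $\mathrm{Normal}(0,u)$ is everywhere at least $\sqrt{u'/u}$ times that of $\mathrm{Normal}(0,u')$. If $d<2$ and the user has at most $d$ shared tasks, the density of its data is therefore at least $\sigma\big(\frac{\chi+1}{\chi+\kappa}\big)^{M/2}$ times that of type $H(z)$. Payments lie in $[0,G]$, so truthfulness implies
$$U_L(z)\ge U_H(z)-\xi,\qquad \xi=G\Big(1-\Big(\frac{\chi+1}{\chi+\kappa}\Big)^{M/2}\Big).\tag{13}$$
Inequality (13) also holds if $d=2$, since the two types coincide, and if $d=0$ and payments ignore the data. Winner selection does not depend on $\delta$. In any bound on $\mathbb E\,a(\mathcal S)$ we may thus let $\chi\to\infty$, which removes $\xi$.

Since $\Lambda(\alpha)=\lambda$, one of two cases holds.

*Case 1: $\alpha=\lambda$.* Let $\Phi_H$ be a unit mass at 1, and let $\Phi_L$ be a mass $1/(\lambda\zeta)$ at $1-\zeta$. Let $\mathcal O$ consist of the $H$ types, so that $\mathbb E\,c(\mathcal O)=\mathbb E\,a(\mathcal O)=N/K$. Write $x_H=x_H(1)$ and $x_L=x_L(1-\zeta)$.

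Type $H(1-\zeta)$ can report $H(1)$, so $U_H(1-\zeta)\ge\zeta x_H$. By (13),
$$K\,\mathbb Ep_n\ge\frac{\zeta x_H-\xi+(1-\zeta)x_L}{\lambda\zeta}\ge\frac{1-\zeta}\lambda\Big(x_H+\frac{x_L}\zeta\Big)-\frac\xi{\lambda\zeta}.$$
The user's expected contribution to $a(\mathcal S)$ is $(x_H+x_L/\zeta)/K$. Summing over the users gives
$$\mathbb E\,a(\mathcal S)\le\frac{\lambda G}{1-\zeta}\le(\alpha+4\zeta)\,\mathbb E\,a(\mathcal O).$$

*Case 2: $\lambda-t=\lambda e^{\alpha-1}$.* Let $\mathcal O=\mathcal N$. Take the measures with distribution functions
$$\Phi_L([0,z])=\frac{\lambda-t}{\lambda-z}\ \text{ on }[0,t],\qquad\Phi_H([t,z])=\frac{1-t}{1-z}-1\ \text{ on }[t,\alpha].$$
Their total masses are $1$ and $e^\alpha-1$, and $\Phi_L$ has an atom at 0. Substituting (12) and exchanging the order of integration gives
$$\int\big((\lambda-z)x_L-U_L\big)\,d\Phi_L=(\lambda-t)x_L(0)-U_L(t),$$
$$\int\big((1-z)x_H-U_H\big)\,d\Phi_H\le\int_t^\alpha x_H(z)\,dz\le U_H(t).$$
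The left sides sum to $K$ times the difference between the user's expected contribution and its expected payment. By (13), this sum is at most $\lambda-t+\xi$. Hence
$$\mathbb E\,a(\mathcal S)\le G+N(\lambda-t)/K.\tag{14}$$

On the other hand, $\frac KN\mathbb E\,a(\mathcal O)=\lambda+e^\alpha-1$, and
$$\begin{aligned}\frac KN\mathbb E[a(\mathcal O)-c(\mathcal O)]&=\int(\lambda-z)\,d\Phi_L+\int(1-z)\,d\Phi_H\\&=(\lambda-t)(2-\alpha)+(1-t)\alpha\\&=(\lambda-t)+(1-\alpha)(\lambda+e^\alpha-1),\end{aligned}$$
where the last step uses (1). Thus $\mathbb E\,c(\mathcal O)+N(\lambda-t)/K=\alpha\,\mathbb E\,a(\mathcal O)$. By (14), $\mathbb E\,a(\mathcal S)\le(\alpha+\zeta)\,\mathbb E\,a(\mathcal O)$.

In both cases, $\mathbb E\,a(\mathcal O)$ and $\mathbb E\,c(\mathcal O)$ are fixed positive multiples of $N$. By the law of large numbers, for large $N$ we have $c(\mathcal O)\le G$ and $a(\mathcal O)\ge(1-\zeta)\mathbb E\,a(\mathcal O)$ with probability at least $1-\zeta$. On some profile in this event, the expected value of $a(\mathcal S)$ is at most $\frac{\alpha+4\zeta}{(1-\zeta)^2}a(\mathcal O)$. Taking $\zeta$ small completes the proof. ∎

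**Corollary 1.** *Fix $M\ge2$, the weights, $q_0$, and $\kappa$. The smallest large-crowd ratio of a truthful, individually rational, budget feasible mechanism is*

1. *$\frac e{e-1}$ on instances in which every user has at least two tasks;*
2. *$1/A(\kappa^{-1/2})$ on all instances, which is $\sqrt\kappa$ for $\kappa\ge4$;*
3. *$1/A(\kappa^{-1})$ if payments may not depend on the data, which is $\kappa$ for $\kappa\ge2$.*

*Proof.* For the upper bounds, apply Theorem 5 with $\varepsilon=\min\{\frac1{20},N^{-1/4}\}$, so that $\Delta=O(N^{3/4}\log N)$. In the third case, take $d_n=0$ for all $n$.

For the lower bounds, give all users the same task set, consisting of one task in the second case and two otherwise. The inequality in Definition 1 then reads $a(\mathcal S)+\gamma_NN\ge(1-\gamma_N)a(\mathcal O)/\rho$. Theorem 6 gives $1/\rho\le A(\lambda)+\zeta_0$ for every $\zeta_0>0$. ∎

## VI. PERFORMANCE EVALUATION

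Table II lists the ratios of Corollary 1, computed from (1). They are limits for large crowds. The constants in (2) are not optimized, and we claim no guarantee of this size for small systems.

**TABLE II. Optimal large-crowd ratio.**

| Readings checked per user | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ | $\kappa=25$ | $\kappa=100$ |
|---|---|---|---|---|---|
| None | 1.58 | 2 | 4 | 25 | 100 |
| One | 1.58 | 1.74 | 2 | 5 | 10 |
| Two or more | 1.58 | 1.58 | 1.58 | 1.58 | 1.58 |

The first row applies to every auction that fixes its payments before sensing, once qualities are self-reported. The gap between the other rows comes from luck. A user with variance $\kappa$ can imitate $d$ readings of variance 1 with likelihood ratio at least $\kappa^{-d/2}$. For $d=1$, this exceeds its relative precision $1/\kappa$. For $d=2$, the two are equal.

Theorem 6 also shows that the crowd must be large relative to the number of tasks.

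- Give each user task 1 and one unshared task of negligible weight, so that $M=N+1$. Every user has two tasks, yet the bound for $d=1$ applies. For $\kappa>1$ and small $\varepsilon$, no mechanism with our properties can therefore satisfy (11) with $\Delta=o(M)$. The dependence on $M$ in (2) is optimal up to the logarithmic factor.
- Give the users disjoint task sets of equal size, with equal weights and large $q_0$. Then $V$ is nearly proportional to $a$, and each user contributes a vanishing share of the optimum. Yet the bound for $d=0$ applies. Small individual contributions, which drive the guarantees of [1] and [5], are not sufficient when quality is private.

## VII. CONCLUSION

We determined the optimal large-crowd ratio for budget feasible crowdsensing with private costs and private Gaussian variances. With two tasks per user, the platform asymptotically needs neither a historical record nor ground truth to attain the known-quality ratio $\frac e{e-1}$. With one task per user, the optimal ratio is $\sqrt\kappa$ for $\kappa\ge4$.

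Several questions remain open. PURSE uses Gaussian noise both in the score and in the independence of the remaining budget. It also relies on risk neutrality and does not address collusion. Finally, we do not know the optimal dependence of $\Delta$ on $\varepsilon$.

## APPENDIX

### A. Proof of Lemma 1

We have $t(0)=0$ and $t'(\alpha)=\alpha e^\alpha$, so $t$ is convex and $t(\alpha)/\alpha$ is increasing. The function $1/(1-e^{\alpha-1})$ is increasing too. Hence $\Lambda(\alpha)/\alpha$ is non-decreasing, and $\Lambda$ is continuous and strictly increasing with $\Lambda(0)=0$.

At $\alpha=1-1/e$, we have $t(\alpha)=1-e^{\alpha-1}$, so $\Lambda(\alpha)=1$. At $\alpha=\frac12$, the second entry of the maximum in (1) is below $0.45$. Thus $\Lambda(\alpha)=\alpha$ on $[0,\frac12]$. Finally, $\Lambda(\vartheta\alpha)\le\vartheta\Lambda(\alpha)$, which gives the last claim. ∎

### B. Proof of Lemma 5

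A winner with $v_n>\varepsilon$ has a checked task $k$ with $v_n=1/Q$ and $Q=Q_{n,k}<1/\varepsilon$. Assign the winner to this task and write $u=1/q_n$. Then $\psi=(Q+1)u/(Q+u)$, which is also correct for $Q=0$. By (6) and $r_n\le G/\Delta$, its charge is at most
$$\frac G\Delta\cdot\frac{e^\varepsilon}{\lambda_*}\Big(1+\frac1\varepsilon\Big)\frac u{Q+u}.$$

For the first winner on task $k$, the last factor is 1. For each later one, it is at most $\ln\frac{Q+u}Q$, with $Q\ge1/\kappa$ and $Q+u\le1+1/\varepsilon$. By telescoping, the factors assigned to task $k$ sum to at most
$$1+\ln\big(\kappa(1+1/\varepsilon)\big)\le1+\ell\le\tfrac43\ell,$$
since $\ell\ge\ln\kappa+3$. The charges therefore total at most $\frac G\Delta\cdot\frac{2M\ell}{\lambda_*\varepsilon}$. Also, $1+1/\eta\le\ell/\varepsilon$. Adding $(1+1/\eta)G/\Delta$ to the charges gives at most $\frac G\Delta\cdot\frac{3M\ell}{\lambda_*\varepsilon}\le\varepsilon G$. ∎

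### C. Proof of Lemma 6

Let $X$ be a sum of independent $[0,1]$-valued variables. The Chernoff bound $\Pr[|X-\mathbb EX|>u]\le2e^{-u^2/(2\mathbb EX+u)}$ implies
$$\Pr\big[|X-\mathbb EX|>\varepsilon(\mathbb EX+b)\big]\le2e^{-\varepsilon^2b/3}\qquad(b>0).\tag{15}$$

A price vector in Step 2 is determined by $\lceil z\rceil\in\{\Delta,\dots,\Delta+m\}^M$ and an index $i<m^2$. It thus belongs to a fixed family of fewer than $(m+1)^{M+2}$ vectors. For each of them, $x_n/q_n\le1$ and $e_n\le G/\Delta$. Apply (15), with $b=\varepsilon\Delta$, to $\varepsilon\hat P_k$ and to $\varepsilon\hat C\Delta/G$. This gives (9) for that vector, and (9) passes to mixtures by linearity.

Given $\mathcal K$, the rates are independent. The mean of $P_k(\mathcal S_0)$ is $\bar P_k(\mathcal D)-\varepsilon\hat P_k(\mathcal D)$, and the mean of $C_0$ is at most $\bar C(\mathcal D)$. Applying (15), with $b=\Delta$, to $P_k(\mathcal S_0)$ and $C_0\Delta/G$ gives (10).

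We have used at most $(M+1)(m+1)^{M+2}$ events. Each fails with probability at most $2e^{-\varepsilon^3\Delta/3}\le2(m+1)^{-5M}$. Since $m\ge20$, the total failure probability is at most $1/(m+1)\le\varepsilon$. ∎

### D. Proof of Lemma 7

Consider one iteration of Step 2, and put $\vartheta=1-8\varepsilon$. We first show that
$$g\cdot\big(\bar P(\mathcal E)+\Delta\mathbf 1\big)\ge\vartheta\,g\cdot y.\tag{16}$$
By (8), for every $\omega>0$,
$$g\cdot\bar P(\omega g)\ge\vartheta\,g\cdot y+\frac{\bar C(\omega g)-\vartheta G}\omega.$$
If $i=0$, then $\omega=G/\Delta$ and the last term is at least $-\Delta$. If $i>0$, its average under $\mathcal E$ is at least
$$\frac{\bar C(\mathcal E)}{\omega_{i-1}}-\frac{\vartheta G}{\omega_i}=\frac{\bar C(\mathcal E)-(1+\varepsilon)\vartheta G}{\omega_{i-1}}.$$
This is non-negative, because (9) gives $\bar C(\mathcal E)\ge\frac{1-6\varepsilon}{1+\varepsilon}G\ge(1+\varepsilon)\vartheta G$. This proves (16).

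By (9), $Z(\mathcal E)\ge(1-3\varepsilon)(1-\varepsilon)(\bar P(\mathcal E)+\Delta\mathbf 1)$. Since $z_k\ge\Delta\ge1/\varepsilon$, the vector $g$ before normalization lies between $(1-\varepsilon)\nabla F(z)$ and $\nabla F(z)$. With $y^*=(1-13\varepsilon)y$, inequality (16) and concavity give
$$\nabla F(z)\cdot\big(Z(\mathcal E)-z\big)\ge\nabla F(z)\cdot(y^*-z)\ge F(y^*)-F(z).\tag{17}$$

Let $\mu=\sum_k\mu_k$ and $J=\mu m^2/(2(q_0+\Delta)^2)$. Iteration $j$ moves $z$ a fraction $2/(j+1)$ of the way to $Z(\mathcal E)$, within $[\Delta,\Delta+m]^M$. On this box, $|\partial_k^2F|\le\mu_k/(q_0+\Delta)^2$. Let $h_j$ be the value of $F(y^*)-F(z)$ after iteration $j$. Taylor's theorem and (17) yield
$$h_j\le\frac{j-1}{j+1}h_{j-1}+\frac{4J}{(j+1)^2}.$$
By induction, $h_j\le4J/(j+1)$. Since $m,\Delta\ge20$, the final point $z=Z(\mathcal D)$ satisfies
$$F(y^*)-F(z)\le\frac{2\mu}{m(q_0+\Delta)^2}\le\frac{\mu}{q_0+\Delta+m+1}\le F(z+\mathbf 1)-F(z).\qquad∎$$
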